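# Using Tiered Expert Ensembles to Obtain Optimal Mistake Bounds under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with a drifting target, comparing performance on each concept with that of an arbitrary base learner trained on that concept alone. If the base learner makes $m$ mistakes, the **AddExp** algorithm of Kolter and Maloof can be tuned to make at most $(2+\varepsilon)m$ mistakes plus a constant, but the constant in its bound is at least $\varepsilon^{-1}\ln(1/\varepsilon)$. We present the tiered expert ensemble algorithm **TierExp**, whose bound has the same limiting slope and starts at $(1+o(1))\log_2(1/\varepsilon)$. We prove that its excess over $2m$ is optimal among concave bounds, for all $m$ simultaneously, up to a factor that tends to 1 as $\varepsilon\to0$. We also prove that no deterministic algorithm attains slope 2. Finally, we give a continuous version that is optimal within a constant factor, and a pruning method.

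## 1. Introduction

An online algorithm receives examples $\{\mathbf x_t,y_t\}$, for $t=1,2,\ldots$, and must output a prediction $\hat y_t$ before it sees $y_t$. For discrete classes, labels come from a finite set $Y$ and we count mistakes. For continuous classes, they come from $[0,1]$ and we sum the losses $|\hat y_t-y_t|$. Because the target may change at any time, we call any block of consecutive examples a *concept*. We compare the algorithm's $M$ mistakes on a concept with the $m$ mistakes of a given base learner that is started afresh at the beginning of the concept.

Say that an algorithm *guarantees excess* $R$ if

$$M\le 2m+R(m)$$

for every base learner, every input sequence, and every concept on whose first example the algorithm errs. Such a guarantee does not weaken as the stream grows. The main theorem of Kolter and Maloof (2005) has this form, with $R$ linear. Bringing the coefficient of $m$ close to 2 makes their additive term large, so they suggest tuning the parameters to an advance estimate of the base learner's performance. One stream, however, can contain both easy and hard concepts.

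In this paper, we determine the best possible excess. Throughout, let

$$a(\eta)=\ln(1+\eta),\qquad b(\eta)=\ln\frac1{1-\eta^2},\qquad \Lambda=\ln\frac1\varepsilon,$$

and define

$$\Gamma_\varepsilon(m)=\inf_{\varepsilon\le\eta<1}\frac{m\,b(\eta)+\ln\frac1{\varepsilon\eta}}{a(\eta)}.\tag{1}$$

Our main result has two halves. In both, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $m$.

- **TierExp** guarantees a concave excess $R$ with $R(m)/m\to\varepsilon$ and $R(m)\le(1+o(1))\Gamma_\varepsilon(m)$ (Corollary 3.4).
- If any deterministic algorithm guarantees a nondecreasing concave excess $R\ge0$ with $R(m)/m\to\varepsilon$, then $\varepsilon>0$ and $R(m)\ge(1-o(1))\Gamma_\varepsilon(m)$ (Theorem 3.7).

Once the limiting slope has been chosen, there is therefore no first-order trade-off left between easy and hard concepts. Up to a factor $1+o(1)$, the optimal excess takes the following values.

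| Mistakes of the base learner | Optimal excess |
|---|---|
| $m=0$ | $\log_2(1/\varepsilon)$ |
| $\Lambda^4\le m\le 2\Lambda/\varepsilon^2$ | $2\sqrt{m\ln(\sqrt m/\varepsilon)}$ |
| $m\ge 2\Lambda/\varepsilon^2$ | $\varepsilon m+2\Lambda/\varepsilon$ |

At the same slope, the excess in the bound for **AddExp** is at least $\Lambda/\varepsilon$ for every $m$. We also treat concepts that do not begin with a mistake. For continuous classes, we determine the optimal net loss within a factor of $4+o(1)$.

## 2. Background and Related Work

With $N$ fixed experts and $\beta=(1-\eta)/(1+\eta)$, Weighted Majority (Littlestone & Warmuth, 1994) makes at most $2m+(m\,b(\eta)+\ln N)/a(\eta)$ mistakes. Formula (1) thus says that drift costs as much as a pool of $1/(\varepsilon\eta)$ experts, with $\eta$ chosen in hindsight for each concept. Herbster and Warmuth (1998) track the best member of a fixed pool, and Adamskiy et al. (2016) show that Fixed Share is optimal on intervals under the mix loss.

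Kolter and Maloof (2005) add a copy of the base learner after each mistake. For $\beta+2\gamma<1$, they prove

$$M\le\frac{m\ln(1/\beta)+\ln(1/\gamma)}{\ln(2/(1+\beta+2\gamma))}.\tag{2}$$

With $\beta$ written as above, the denominator is at most $a(\eta)\le\eta$, the coefficient of $m$ is at least $2+b(\eta)/a(\eta)\ge2+\eta$, and $\gamma<\eta$. A coefficient of $2+\varepsilon$ therefore forces an additive term of at least $\Lambda/\varepsilon$. They observe that the coefficient in (2) cannot fall below 2, but give no lower bound for other algorithms.

Later work removed the need for tuning by letting the bound grow with time (Hazan & Seshadhri, 2009; Daniely et al., 2015; Jun et al., 2017). In particular, Luo and Schapire (2015) obtain net loss $O(\sqrt{\ell\ln t}+\ln t)$ on an interval ending at time $t$, against an expert of loss $\ell$. Zhang et al. (2019) replace time by cumulative loss for smooth convex functions, and Mourtada and Maillard (2017) study growing ensembles.

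Our bound gains something even when a horizon $T$ is known. Treating the $T$ starting points as $T$ experts and tuning the Weighted Majority bound gives excess $\log_2T$ at $m=0$, and about $2\sqrt{m\ln T}$ for $\ln^4T\le m\le T$. With $\varepsilon=T^{-1/2}$, our leading terms are $\frac12\log_2T$ and $\sqrt{2m\ln(mT)}$.

The closest work concerns trade-offs between time scales. For fixed experts, Kapralov and Panigrahy (2011) and Daniely and Mansour (2019) obtain regret of order $\sqrt{n\ln(1/Z)}$ on intervals of length $n$, plus a term proportional to a parameter $Z$. These results suggest the order of magnitude of (1), but not its leading term. Panigrahy and Popat (2013) show that randomized prediction with two constant experts cannot have regret $O(\sqrt n)$ on all intervals, and Aggarwal (2026) proves a related trade-off under heavy-tailed noise. Such lower bounds do not transfer to deterministic mistakes: against two constant experts, switching predictions after every mistake gives $M\le2m+1$ on all intervals.

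We borrow several tools. The linear weight update is that of Prod (Cesa-Bianchi et al., 2007). Giving each expert many learning rates follows Blum and Mansour (2007) and Koolen and van Erven (2015). Cascades over time scales appear in Kapralov and Panigrahy (2011), Daniely and Mansour (2019), and Pasteris et al. (2024). Our lower bound uses Cover's (1965) martingale representation, repetition of blocks as in Panigrahy and Popat (2013), and the viewpoint of balancing games (Spencer, 1977).

## 3. TierExp for Discrete Classes

Figure 1 shows **TierExp.D**. Like **AddExp**, it creates an expert, which is a new copy of the base learner, whenever it errs. We name each expert by the time $s$ of its first training example.

The parameters are $\varepsilon\in(0,1/2]$ and $\delta\in\{1/4,1/5,\ldots\}$. There are $K=\lceil\log_2(1/\varepsilon)\rceil$ *tiers* of learning rates,

$$\Theta_k=\{2^{-k}(1+i\delta):0\le i<1/\delta\},\qquad k=1,\ldots,K,$$

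where $i$ is an integer. Expert $s$ has a weight $w_{s,\eta}$ for every rate, and $W_k=\sum_s\sum_{\eta\in\Theta_k}w_{s,\eta}$ is the weight of tier $k$. Set

$$\kappa_k=\delta4^{-k},\qquad c_k=\frac{4K}{\delta}\,4^K\,2^{-(1-\delta)(K-k)},\qquad C_k=\frac{18c_k}{\delta^3}.$$

If expert $s$ predicts $\xi_s$, the vote of tier $k$ for class $y$ is

$$B_k(y)=\frac{(1-\kappa_k)\,c_k}{c_k+W_k}\sum_{s:\,\xi_s=y}\ \sum_{\eta\in\Theta_k}\eta\,w_{s,\eta}.\tag{3}$$

Slow tiers, those with large $k$, may hold much more weight than fast ones. If the votes were simply added, an adversary could try to transfer this weight to a fast tier, where it would drown out new experts. Each tier therefore has a *gate* $g_k\in[0,1]$ that attenuates all slower tiers. Starting from $v_0=0$, we compute for $k=1,\ldots,K$

$$\begin{aligned}
q_k&=c_k\ln(1+W_k/c_k), & U_k&=q_k+v_{k-1},\\
g_k&=\sqrt{1-2(U_k-3C_k)_+/C_k},\qquad & v_k&=\min\{U_k,3C_k\}+C_k(1-g_k),
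\end{aligned}\tag{4}$$

where $(x)_+=\max\{x,0\}$. We call the weights *admissible* if this recursion gives $U_k\le\frac72C_k$ at every stage, so that the square roots are defined. In that case $0\le v_k\le4C_k$.

> **Algorithm TierExp.D**$(\{\mathbf x,y\}^T,\varepsilon,\delta)$
>
> **Initialization:** Begin with no experts.
>
> For $t=1,2,\ldots,T$:
>
> 1. Obtain the prediction $\xi_s\in Y$ of each expert $s$.
> 2. Compute the votes (3) and the gates (4).
> 3. Predict $\hat y_t=\operatorname{argmax}_{y\in Y}\sum_{k=1}^Kg_1\cdots g_{k-1}B_k(y)$.
> 4. If $\hat y_t\ne y_t$:
>    - Let $r_s=1$ if $\xi_s=y_t$, and $r_s=-1$ otherwise.
>    - For all $s$, $k$ and $\eta\in\Theta_k$, multiply $w_{s,\eta}$ by $(1-\kappa_k)(1+\eta r_s)$.
>    - Create expert $t$, with $w_{t,\eta}=\delta$ for every rate $\eta$.
> 5. Give the example $\mathbf x_t,y_t$ to all experts for training.

*Figure 1.* **TierExp** for discrete classes.

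### 3.1. Analysis

We assume nothing about the predictions of the experts. The main step is to show that every tier stays below its own ceiling, however long the algorithm runs.

**Theorem 3.1** *The weights of **TierExp.D** are always admissible. In particular, at all times and for every $k$,*

$$W_k\le c_k\exp(63/\delta^3).$$

**Proof** The second claim follows from the first, since $q_k\le U_k\le\frac72C_k=63c_k/\delta^3$. The initial weights are admissible, and weights change only after mistakes. Consider a mistake made with admissible weights, and let primes denote values after the update.

*Margins.* Let $\mu_k=B_k(y_t)-\sum_{y\ne y_t}B_k(y)$. Define $z_K=0$ and $z_{k-1}=\mu_k+g_kz_k$. Then $z_0$ is the total vote for $y_t$ minus the total vote for all other classes. Since the algorithm erred, $z_0\le0$. By (3), $|\mu_k|\le2^{1-k}c_k$, so for $k\ge1$,

$$|z_k|\le\sum_{j>k}2^{1-j}c_j\le\frac{2^{1-k}c_k}{2^\delta-1}\le Z_k:=\frac{3\cdot2^{-k}c_k}{\delta}.$$

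The constants were chosen so that

$$K\le\frac{\kappa_kc_k}4\qquad\text{and}\qquad\frac{Z_k^2}{2C_k}=\frac{\kappa_kc_k}4.\tag{5}$$

*Change in one tier.* The new expert brings weight 1 to each tier, so

$$W_k'\le(1-\kappa_k)\Big(W_k+\sum_s\sum_{\eta\in\Theta_k}\eta\,w_{s,\eta}r_s\Big)+1.\tag{6}$$

As a function of $W_k$, the quantity $q_k$ is concave with derivative $c_k/(c_k+W_k)\le1$. Hence

$$q_k'\le q_k+\mu_k+1-\rho_k,\qquad\text{where }\rho_k=\frac{\kappa_kc_kW_k}{c_k+W_k}\ge0.\tag{7}$$

*Induction over tiers.* We show for $k=0,\ldots,K$ that $v_k'$ is defined and that

$$v_k'\le v_k-z_k+k.\tag{8}$$

For $k=0$, this says $z_0\le0$. Assume it for $k-1$. Adding (7) and using $z_{k-1}=\mu_k+g_kz_k$ gives

$$U_k'\le U_k-g_kz_k+k-\rho_k.\tag{9}$$

Suppose first that $q_k<c_k$. Since $\delta\le1/4$, we have $v_{k-1}\le4\cdot2^{-3/4}C_k\le2.4C_k$. Also $K\le c_k$ and $Z_k\le1.5c_k/\delta$. Therefore

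$$U_k+Z_k+K\le2.4C_k+2c_k+1.5c_k/\delta\le3C_k.$$

By (9), both $U_k$ and $U_k'$ are at most $3C_k$. So $g_k=1$, $v_k=U_k$ and $v_k'=U_k'$, and (9) implies (8).

Suppose instead that $q_k\ge c_k$. Then $W_k\ge c_k$, so $\rho_k\ge\kappa_kc_k/2$. By (5) and (9),

$$U_k'\le U_k-g_kz_k-\frac{z_k^2}{2C_k}.\tag{10}$$

Define

$$F(v)=\begin{cases}v-\dfrac{(v-3C_k)_+^2}{2C_k},&v\le4C_k,\\[2mm] \frac72C_k,&v>4C_k.\end{cases}$$

Substitution in (4) shows that $F(v_k)=U_k$, that the derivative of $F$ at $v_k$ is $g_k$, and that $v_k$ is the least $v$ with $F(v)\ge U_k$. The derivative of $F$ is $(1/C_k)$-Lipschitz, so the right side of (10) is at most $F(v_k-z_k)$. Thus $U_k'\le F(v_k-z_k)\le\frac72C_k$. It follows that $v_k'$ is defined and is at most $v_k-z_k$. This proves (8), and so the new weights are admissible. □

An expert that does well while the algorithm keeps erring gains weight exponentially. The ceiling limits how long this can continue.

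**Theorem 3.2** *Let $D=\ln(32K/\delta^2)+63/\delta^3$. On every concept that begins with a mistake of **TierExp.D**, and for every $\eta\in[\varepsilon,1)$,*

$$M\le2m+(1+6\delta)\,\frac{m\,b(\eta)+\ln\frac1{\varepsilon\eta}+D}{a(\eta)}.$$

**Proof** Choose $k\le K$ with $2^{-k}\le\eta<2^{1-k}$, and let $\theta$ be the largest rate in $\Theta_k$ not exceeding $\eta$. Then $\theta\ge\eta/(1+\delta)$. Hence $a(\theta)\ge a(\eta)/(1+\delta)$ by concavity, and $b(\theta)\le b(\eta)$.

Put $\nu=-\ln(1-\kappa_k)$. Convexity gives $\nu\le\delta\,b(2^{-k})$. Since $b\le a$ on $[0,1/2]$,

$$\nu\le\delta\min\{a(\theta),b(\theta)\}.\tag{11}$$

Let the concept begin at time $s$. The weight $w_{s,\theta}$ starts at $\delta$ and is updated $M-1$ times during the concept. At most $m$ of these updates have $r_s=-1$. Since $\ln(1-\theta)=-a(\theta)-b(\theta)$, Theorem 3.1 yields

$$(M-1)(a(\theta)-\nu)-m\,(2a(\theta)+b(\theta))\le A:=\ln(c_k/\delta)+63/\delta^3.$$

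Equivalently, $(M-1-2m)(a(\theta)-\nu)\le m(b(\theta)+2\nu)+A$. By (11),

$$M-1-2m\le\frac{1+\delta}{1-\delta}\cdot\frac{(1+2\delta)\,m\,b(\eta)+A}{a(\eta)}.\tag{12}$$

Now $c_k=(4K/\delta)\,2^{K+k}\,2^{\delta(K-k)}$, where $2^K\le2/\varepsilon$, $2^k\le2/\eta$ and $2^{K-k}\le1/\varepsilon$. Therefore

$$A\le(1+\delta)\ln\frac1{\varepsilon\eta}+D-\ln2.$$

The theorem follows from $(1+\delta)(1+2\delta)/(1-\delta)\le1+6\delta$ and $1\le(\ln2)/a(\eta)$. □

As with (2), the bound applies separately to every part of a partition whose parts begin with mistakes. This condition is a real restriction, because a base learner started a few examples later may behave differently. To remove it, start a copy of the base learner on every example. At each mistake, admit all copies started since the previous mistake. Give the $d$th most recent one the weight $\delta\pi_d$ at every rate, where $\pi_d=1/(2d(1+\ln d)^2)$.

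**Corollary 3.3** *Consider any concept, and suppose that the first mistake of the modified algorithm on it occurs at its $d$th example. Then the bound of Theorem 3.2 holds with $D+\ln(1/\pi_d)$ in place of $D$.*

**Proof** Comparison with an integral gives $\sum_d\pi_d\le1$, so (6) and Theorem 3.1 still hold. The copy started at the beginning of the concept enters at the first mistake with weight $\delta\pi_d$. Apply the preceding proof to this copy. □

A term logarithmic in $d$ cannot be avoided. An adversary can keep all copies correct until $d$ of them exist, and then force $\lfloor\log_2d\rfloor$ mistakes by repeatedly splitting the flawless copies in half.

### 3.2. Optimizing Parameters

We now choose the parameters from the desired limiting slope alone.

**Corollary 3.4** *For every $\varepsilon\in(0,1/2]$, **TierExp.D** can be set to guarantee a nondecreasing concave excess $R$ such that $R(m)/m\to\varepsilon$ and, for all $m$,*

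$$R(m)\le\big(1+O(\Lambda^{-1/4})\big)\,\Gamma_\varepsilon(m).$$

**Proof** Let $1/\delta=\max\{4,\lceil\Lambda^{1/4}\rceil\}$. The ratio $b(\eta)/a(\eta)$ is continuous and increasing, and it lies between $\eta$ and $2\eta$ for $\eta\le1/2$. So some $\varepsilon'\in[\varepsilon/5,\varepsilon]$ satisfies $(1+6\delta)\,b(\varepsilon')/a(\varepsilon')=\varepsilon$.

Run the algorithm with $\varepsilon'$ and $\delta$, and let $R$ be the infimum over $\eta\in[\varepsilon',1)$ of the excess in Theorem 3.2. This is an infimum of increasing linear functions whose least slope is $\varepsilon$. Finally, $D+\ln(\varepsilon/\varepsilon')=O(\Lambda^{3/4})$, whereas the numerator in (1) is at least $\Lambda$. □

**Lemma 3.5** *We have $\Gamma_\varepsilon(m)\ge\Gamma_\varepsilon(0)=\log_2(1/\varepsilon)$. Moreover, uniformly as $\varepsilon\to0$,*

$$\Gamma_\varepsilon(m)\le(1+o(1))\,(\varepsilon m+2\Lambda/\varepsilon)\qquad\text{for all }m,$$

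$$\Gamma_\varepsilon(m)\le(2+o(1))\sqrt{m\ln(\sqrt m/\varepsilon)}\qquad\text{for }\Lambda^4\le m\le2\Lambda/\varepsilon^2.$$

**Proof** The function $\Gamma_\varepsilon$ is nondecreasing, and at $m=0$ the infimum is approached as $\eta\to1$. For the first estimate, take $\eta=\varepsilon$. For the second, let $u=\ln(\sqrt m/\varepsilon)$ and $\eta=\sqrt{u/m}$. On the stated range, $u/m$ is decreasing and is at least $\varepsilon^2$ at the right endpoint, so $\eta\ge\varepsilon$. Also $\eta=o(1)$ and $\ln(1/(\varepsilon\eta))\le u$. Hence $\Gamma_\varepsilon(m)\le(1+o(1))(m\eta+u/\eta)$. □

### 3.3. Lower Bounds

Fix a deterministic algorithm that guarantees a nondecreasing excess $R\ge0$ with $R(m)/m\to\varepsilon$. We use the classes $\pm1$ and a single base learner, which the algorithm may know. Feature vectors are finite strings of signs. After training on $j$ examples, the base learner predicts symbol $j+1$ of the feature vector, or $+1$ if there is no such symbol.

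Through $\mathbf x_t$, an adversary thus controls the prediction of the copy started at each time $s\le t$, whether or not the algorithm runs that copy. The adversary always sets $y_t=-\hat y_t$, so every example is a mistake.

The *lead* of a copy is its number of correct predictions minus its number of errors. A copy that has made $n$ predictions and $m$ errors has lead $n-2m$. The guarantee says that

$$n-2m\le R(m),\qquad\text{and hence}\qquad n-2m\le R(\lfloor n/2\rfloor).\tag{13}$$

This is the only property of the algorithm that we use.

The difficulty is that the algorithm in effect chooses the labels, so it can avoid any sequence that would favor a young copy. We show that a panel of old copies can profit from this avoidance. Let $S^*_{n,N}$ be the maximum of $N$ independent sums, each of $n$ independent uniform signs.

**Lemma 3.6** *Let $m\ge0$ and $n,N,G\ge1$ be integers. Suppose that either*

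1. *$N=G=1$, $J=0$, $n>2m+R(m)$ and $h=n-2m-2$; or*
2. *$J=2GN$, $J+n\le2m$ and $h=R(m)$.*

*Then*

$$G\cdot\mathbb E\,(S^*_{n,N}-h)_+\le\frac{\varepsilon\,(J+n)}2.$$

**Proof** By averaging, there are strings $\omega^1,\ldots,\omega^N\in\{\pm1\}^n$ such that

$$\varphi(\sigma)=\big(\max_i\langle\omega^i,\sigma\rangle-h\big)_+$$

has mean $\bar\varphi\ge\mathbb E(S^*_{n,N}-h)_+$ for uniform $\sigma\in\{\pm1\}^n$. Taking conditional expectations one coordinate at a time gives, for every $\sigma$,

$$\varphi(\sigma)=\bar\varphi+\sum_{j=1}^n\sigma_j\,\Delta_j(\sigma_1,\ldots,\sigma_{j-1}).\tag{14}$$

Here $|\Delta_j|\le1$, because changing one sign changes $\varphi$ by at most 2.

Fix an integer $Q$, and let the copies started on the first $Q$ examples form the *panel*. The remaining examples come in blocks of length $J+n$. In each block, the adversary selects $GN$ *players*. Any predictions not specified below are arbitrary.

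*Selecting players.* In case 1, the only player is the copy started on the first example of the block. In case 2, during the first $J$ examples, each copy $s$ started in the block predicts $(-1)^s$. Split these $J$ copies into consecutive pairs. The members of a pair disagree whenever both predict, so their leads sum to at least $-1$. One member of each pair therefore has a nonnegative lead after these $J$ examples, and it becomes a player.

*The last $n$ examples.* Index these examples by $j=1,\ldots,n$, and divide the players into $G$ groups of size $N$. For each group $g$, the adversary builds a string $\sigma^g$. Before example $j$, it computes $\Delta_j^g=\Delta_j(\sigma^g_1,\ldots,\sigma^g_{j-1})$ and chooses signs $e_j^g$ such that

$$\chi_j:=-\sum_{g=1}^Ge_j^g\Delta_j^g\in[-1,1].$$

This is done by giving each successive term the sign opposite to the current partial sum. Player $i$ of group $g$ predicts $e_j^g\omega_j^i$. When the label $y_j$ is determined, the adversary sets $\sigma_j^g=e_j^gy_j$. Over the $n$ examples, this player's lead increases by $\langle\omega^i,\sigma^g\rangle$.

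No player's lead can increase by more than $h$. In case 1, (13) forces the player to make at least $m+1$ errors. In case 2, the player starts with a nonnegative lead and has made at most $2m$ predictions by the end, so (13) again applies. Thus $\varphi(\sigma^g)=0$ for every $g$. Summing (14) over the groups gives

$$\sum_{j=1}^ny_j\chi_j=G\bar\varphi.$$

*The panel.* The number $\chi_j$ is known before the algorithm predicts. The adversary sets the panel's predictions so that their average is within $1/Q$ of $\chi_j$. On the first $J$ examples of the block, it keeps the average within $1/Q$ of 0. The average lead of the panel then increases by at least $G\bar\varphi-(J+n)/Q$ in every block. After $P$ blocks, (13) gives

$$P\Big(G\bar\varphi-\frac{J+n}Q\Big)-Q\le R\Big(\Big\lfloor\frac{Q+P(J+n)}2\Big\rfloor\Big).$$

Divide by $P$, let $P\to\infty$, and then let $Q\to\infty$. □

We also need a classical estimate (Feller, 1968, Section VII.6). If $S_n$ is a sum of $n$ independent uniform signs, $x\to\infty$ and $x=o(n^{1/6})$, then

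$$\Pr[S_n\ge x\sqrt n]=(1+o(1))\,\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.\tag{15}$$

**Theorem 3.7** *Suppose that a deterministic algorithm guarantees a nondecreasing excess $R\ge0$ with $R(m)/m\to\varepsilon$. Then $\varepsilon>0$, and*

$$R(m)\ge(1-o(1))\,\Gamma_\varepsilon(m)$$

*for all integers $0\le m\le2\Lambda/\varepsilon^2$. If $R$ is concave, this holds for all integers $m\ge0$. The $o(1)$ term depends only on $\varepsilon$.*

**Proof** For any $m$, let $n=\lfloor2m+R(m)\rfloor+1$. In case 1 of Lemma 3.6, $(S^*_{n,1}-h)_+=2$ when exactly $m$ signs are negative. Hence

$$\binom nm2^{-n}\le\frac{\varepsilon n}4.\tag{16}$$

In particular, $\varepsilon>0$. Now let $\varepsilon$ be small, and put $m_0=\lfloor2\Lambda/\varepsilon^2\rfloor$. We consider three ranges.

*The range $m\le\Lambda^4$.* We may assume that $R(m)\le\Gamma_\varepsilon(m)$. Taking $\eta=1/2$ in (1) then shows that $n=O(\Lambda^4)$. Let $\eta=1-2m/n$, so that $\eta\ge1/n\ge\varepsilon$. When $m=0$, we have $\eta=1$ and read $m\,b(\eta)$ as 0, which agrees with the value of $\Gamma_\varepsilon(0)$.

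A binomial variable with parameters $n$ and $m/n$ has mode $m$, so it equals $m$ with probability at least $1/(n+1)$. This can be rewritten as

$$\binom nm2^{-n}\ge\frac{\exp\big(m\,b(\eta)-(n-2m)\,a(\eta)\big)}{n+1}.$$

Together with (16), it gives

$$R(m)+1\ge n-2m\ge\frac{m\,b(\eta)+\Lambda-\ln(n(n+1))}{a(\eta)}.$$

Both $\ln(n(n+1))$ and $\ln(1/\eta)$ are $O(\ln\Lambda)$, so the right side is at least $(1-o(1))\Gamma_\varepsilon(m)$. The additive 1 is negligible because $\Gamma_\varepsilon(m)\ge\Lambda$.

*The range $\Lambda^4\le m\le m_0$.* Let $u=\ln(\sqrt m/\varepsilon)$, so that $\Lambda\le u\le3\Lambda$. Fix $\zeta\in(0,1/2)$, and suppose that

$$h:=R(m)\le2(1-2\zeta)\sqrt{mu}.$$

We derive a contradiction whenever $\varepsilon$ is below a threshold depending only on $\zeta$. Take

$$G=\lceil\Lambda\rceil,\quad N=\lfloor m/\Lambda^2\rfloor,\quad J=2GN,\quad n=2m-J,\quad x=(1-\zeta)\sqrt{2u}.$$

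Then $n=(2-o(1))m$, so $x\sqrt n\ge h+\sqrt m$. Also $x=O(\sqrt\Lambda)=o(n^{1/6})$. By (15),

$$p:=\Pr[S_n\ge x\sqrt n]\ge e^{-(1-\zeta)u}\ge\frac{\varepsilon\,e^{\zeta\Lambda}}{\sqrt m}.$$

Since $1-(1-p)^N\ge\frac12\min\{1,Np\}$, we have $\mathbb E(S^*_{n,N}-h)_+\ge\frac12\sqrt m\,\min\{1,Np\}$. Case 2 of Lemma 3.6 now yields

$$\min\{G,\;GNp\}\le2\varepsilon\sqrt m.$$

However, for small $\varepsilon$,

$$G\ge\Lambda>2\sqrt{2\Lambda}\ge2\varepsilon\sqrt m\qquad\text{and}\qquad GNp\ge\frac{e^{\zeta\Lambda}}{2\Lambda}\,\varepsilon\sqrt m>2\varepsilon\sqrt m.$$

This is the required contradiction. Hence $R(m)\ge(2-o(1))\sqrt{mu}$, and Lemma 3.5 gives the claim.

*The range $m>m_0$.* If $R$ is concave, all its increments are at least $\varepsilon$. The preceding range gives $R(m_0)\ge(4-o(1))\Lambda/\varepsilon$. Therefore

$$R(m)\ge R(m_0)+\varepsilon(m-m_0)\ge\varepsilon m+(2-o(1))\Lambda/\varepsilon,$$

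and Lemma 3.5 again gives the claim. □

Thus no deterministic algorithm guarantees $2m+o(m)$ mistakes on every concept. The estimates in this proof, together with Corollary 3.4 and Lemma 3.5, also establish the table in Section 1.

## 4. TierExp for Continuous Classes

Figure 2 shows **TierExp.C**, which predicts values in $[0,1]$. It uses the same learning rates as **TierExp.D**, but has no gates and applies the decay $\kappa=\kappa_K$ to every tier. Decay and the weight of a new expert are both proportional to the algorithm's loss. Unlike the continuous version of **AddExp**, it needs no threshold for creating experts.

> **Algorithm TierExp.C**$(\{\mathbf x,y\}^T,\varepsilon,\delta)$
>
> **Initialization:** Begin with no experts.
>
> For $t=1,2,\ldots,T$:
>
> 1. Obtain the prediction $\xi_s\in[0,1]$ of each expert $s$.
> 2. Predict $\hat y_t=\sum_{s,\eta}\eta w_{s,\eta}\xi_s\big/\sum_{s,\eta}\eta w_{s,\eta}$, or 0 if there are no experts.
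> 3. Let $\lambda_t=|\hat y_t-y_t|$ and $r_s=\lambda_t-|\xi_s-y_t|$.
> 4. Multiply every $w_{s,\eta}$ by $(1-\kappa\lambda_t)(1+\eta r_s)$.
> 5. If $\lambda_t>0$, create expert $t$, with $w_{t,\eta}=\delta\lambda_t$ for every rate $\eta$.
> 6. Give the example $\mathbf x_t,y_t$ to all experts for training.

*Figure 2.* **TierExp** for continuous classes.

### 4.1. Analysis

Let $L$ be the loss of the algorithm on a concept, and let $\ell$ be the loss of the base learner trained on that concept alone. We call $L-\ell$ the *net loss*.

**Theorem 4.1** *Suppose that **TierExp.C** suffers loss at least $\tau>0$ on the first example of a concept. Then for every $\eta\in[\varepsilon,1)$,*

$$L\le\ell+(1+6\delta)\,\frac{\ell\,b(\eta)+2\Lambda+\ln\frac{8K}{\delta^2\tau}}{a(\eta)}.$$

**Proof** Convexity of the loss gives $\sum_{s,\eta}\eta w_{s,\eta}r_s\le0$. The total weight therefore satisfies $W'\le(1-\kappa\lambda_t)W+K\lambda_t$. By induction, $W\le K/\kappa\le4K/(\delta\varepsilon^2)$.

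Choose $\theta$ and $\nu$ as in the proof of Theorem 3.2. For $\lambda,x\in[0,1]$,

$$\ln(1+\theta(\lambda-x))\ge\lambda\ln(1+\theta)+x\ln(1-\theta),$$

because the left side is concave and the inequality holds at the four corners. Also $\ln(1-\kappa\lambda)\ge-\lambda\nu$.

The expert created on the first example of the concept starts with weight at least $\delta\tau$. Let $L_1\ge L-1$ be the loss of the algorithm on the remaining examples. Comparing this expert's final weight at rate $\theta$ with the bound on $W$ gives

$$L_1(a(\theta)-\nu)-\ell\,(a(\theta)+b(\theta))\le A:=\ln\frac{4K}{\delta^2\varepsilon^2\tau}.$$

Hence $(L_1-\ell)(a(\theta)-\nu)\le\ell(b(\theta)+\nu)+A$. By (11), $L-1-\ell$ is at most the right side of (12), with $\ell$ in place of $m$ and this value of $A$. The last sentence of that proof completes this one. □

**Corollary 4.2** *Consider concepts that begin with loss at least $1/2$. On these, **TierExp.C** can be set to guarantee a concave bound on net loss that has limiting slope $\varepsilon$ and is at most $(2+o(1))\Gamma_\varepsilon(\ell)$. Conversely, if a deterministic algorithm guarantees a nonnegative, nondecreasing, concave bound on net loss with limiting slope $\varepsilon$, then $\varepsilon>0$ and the bound is at least $(\frac12-o(1))\Gamma_\varepsilon(\ell)$ at every integer $\ell$.*

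**Proof** For the upper bound, choose the parameters as in Corollary 3.4 and use $\Lambda\le\ln(1/(\varepsilon\eta))$.

For the lower bound, suppose that $L\le\ell+\tilde R(\ell)$ is guaranteed. Use the adversary of Section 3.3 with classes 0 and 1, always choosing a label at distance at least $1/2$ from $\hat y_t$. A concept of length $n$ then has $L\ge n/2$, so (13) holds with $R=2\tilde R$. The proof of Theorem 3.7 gives $\varepsilon>0$ and $2\tilde R\ge(1-o(1))\Gamma_{2\varepsilon}$. Finally, (1) shows that $\Gamma_\varepsilon\le(1+o(1))\Gamma_{2\varepsilon}$. □

The scheme without gates also works for discrete classes. Take a plurality vote with weights $\sum_\eta\eta w_{s,\eta}$, and update only after mistakes, with $\lambda_t=1$ and $r_s=\pm1$. The bound on $W$ is unchanged, and (12) gives

$$M\le2m+(1+6\delta)\,\frac{m\,b(\eta)+2\Lambda+\ln(8K/\delta^2)}{a(\eta)}\qquad\text{for all }\eta\in[\varepsilon,1).$$

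Asymptotically this loses a factor of at most 2 in the excess, but it avoids the term $63/\delta^3$ and is the better bound at practical values of $\varepsilon$. For example, $\varepsilon=2^{-10}$ and $\delta=1/16$ give a limiting slope below $2.00135$, and at most 47 mistakes when $m=0$. At that slope, the additive term in (2) exceeds 4800.

## 5. Pruning

**TierExp.D** trains one expert per mistake, as **AddExp** does, and stores $K/\delta$ weights for each. When only concepts with $m\le\tilde m$ matter, the Oldest First rule of Kolter and Maloof (2005) limits the size of the ensemble, and their argument carries over.

**Pruning Method (Oldest First)** *After creating an expert, delete the earliest one if the ensemble has more than $N$ members.*

**Theorem 5.1** *Let $R$ be the excess in Corollary 3.4, and let $N\ge2\tilde m+R(\tilde m)+1$. With Oldest First pruning, **TierExp.D** still satisfies $M\le2m+R(m)$ on every concept that begins with a mistake and has $m\le\tilde m$.*

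**Proof** Deleting an expert preserves (6), so Theorem 3.1 holds. Suppose that a concept violates the bound, and truncate it at mistake number $\lfloor2m+R(m)\rfloor+1\le N$. The expert created on its first example is still present at that point, so Theorem 3.2 applies to the truncated concept. The base learner makes at most $m$ mistakes on it and $R$ is nondecreasing, which gives a contradiction. □

## 6. Concluding Remarks

We have determined, to first order, the best concave mistake bounds that a deterministic algorithm can guarantee on each concept relative to an arbitrary base learner. They form the one-parameter family $2m+\Gamma_\varepsilon(m)$, and **TierExp** attains each member for all $m$ at once. The parameter cannot be eliminated, since slope 2 is unattainable.

Three questions remain. The lower-order term introduced by the gates is large, and we have not tried to minimize it. For continuous classes, our upper and lower bounds differ by a factor of 4. Finally, the results here are theoretical, and an empirical comparison with **AddExp** has yet to be made.
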